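# Optimal Differentially Private Pattern Counting over Large Alphabets in Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the pattern counting problem, each of $v$ servers holds one attribute, with $K$ possible values, of the same $m$ users. The task is to estimate all $K^v$ joint counts while keeping the communication $\varepsilon$-differentially private. Cohen-Addad, Kacham, Mirrokni and Zhong gave an algorithm with maximum error $O_v(\sqrt m\log K/\varepsilon^v)$. We determine the optimal error for the whole table of counts, in every $\ell_p$ norm and for all $m$, $K$ and $\varepsilon\le 1/2$, up to factors that depend only on $v$. A single two-round algorithm is optimal in all norms at once, and the lower bounds allow any number of rounds.

The optimal maximum error is $\Theta_v(\min\{m,\ \sqrt m/\varepsilon^{v-1}+(\log K)/\varepsilon\})$, so the alphabet size does not multiply $\sqrt m$ at all. The optimal total error is $\Theta_v(\min\{m,\ K^{v-1/2}\sqrt m/\varepsilon^{v-1}\})$. We also determine the optimal maximum error of one-round algorithms, and show that the second round is necessary.

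## 1 Introduction

In vertical federated learning (VFL), several organizations know different attributes of a common set of users. They want to learn how these attributes are related without disclosing individual records. For categorical attributes, the basic object is the joint histogram, which records how many users have each combination of values.

Cohen-Addad, Kacham, Mirrokni and Zhong [5] call the estimation of this histogram *pattern counting*. They build their differentially private (DP) algorithms for moment estimation and clustering on it. For $v$ servers, $m$ users and values in $\{0,\dots,M\}$, their main theorem estimates every count within $O_v(\sqrt m\log M/\varepsilon^v)$ by randomized response. The accompanying lower bound is $\Omega(\sqrt m)$, which comes from a single count with two servers [14]. It does not depend on the alphabet or on $v$. Yet the alphabet matters in the applications: the clustering reduction of [5] has one value per cluster and pays for the sum of the errors over all patterns.

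In this work, we determine the cost of estimating the whole table. This section gives simplified statements and an overview of the arguments. Complete proofs are in the appendix.

### 1.1 Definitions

Throughout, $v\ge2$, $K=M+1\ge2$ and $0<\varepsilon\le1/2$. Server $j$ holds $x^{(j)}\in\{0,\dots,M\}^m$. Two inputs are *neighbors* if they differ in one entry of one server.

An algorithm draws public coins and then exchanges messages. The *transcript* $\tau$ consists of these coins and all messages. The transcript so far determines who speaks next, and the law of the message depends only on that transcript and the speaker's input. (Private memory adds no power, since a server can resample it given its input and the transcript.) The algorithm stops with probability one, and a central coordinator computes the output from $\tau$. In a *one-round* algorithm, each server sends one message without seeing the others.

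**Definition 1.1 (DP in VFL [5, 14]).** An algorithm is $\varepsilon$-DP in VFL if $\Pr[\tau(x)\in E]\le e^\varepsilon\Pr[\tau(x')\in E]$ for all neighbors $x,x'$ and all events $E$.

For a pattern $\rho\in\{0,\dots,M\}^v$, let $h_\rho$ be the number of users $i$ with $x^{(j)}[i]=\rho^{(j)}$ for every $j$. Let $n^{(j)}_a$ be the number of users with value $a$ at server $j$, and let $n_\rho=\min_j n^{(j)}_{\rho^{(j)}}$.

**Definition 1.2 (Error).** An algorithm has $\ell_p$ error $\alpha$ if, on every input, its output satisfies $\|\hat h-h\|_p\le\alpha$ with probability at least $0.99$.

We use the abbreviations
$$N=m\varepsilon^{2v-2},\qquad \Delta=\frac{\sqrt m}{\varepsilon^{v-1}}=\frac m{\sqrt N},\qquad L=\frac{\ln K}{\varepsilon}.$$

### 1.2 Our Results

As in [5], we treat $v$ as a constant.

**Maximum error.** The error of a pattern can be tied to the frequency of its *rarest* value instead of the number of users.

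**Theorem 1.3 (Simplified version of Theorem B.1).** *There is a two-round $\varepsilon$-DP VFL algorithm such that, with probability at least $0.99$, every pattern satisfies*
$$|\hat h_\rho-h_\rho|=O_v\!\left(\frac{\sqrt{n_\rho}\,\ln(em/n_\rho)}{\varepsilon^{v-1}}+\frac{\ln K}{\varepsilon}\right),$$
*where the first term is $0$ if $n_\rho=0$. In particular, its $\ell_\infty$ error is $O_v(\Delta+L)$.*

**Error in every norm.** The same algorithm is optimal for every $p\in[1,\infty]$. Put $K_*=\min\{K,N^{1/(2v-1)}\}$ and
$$U_p=K_*^{\max\{v/p-1/2,\ 0\}}\,\Delta,\qquad V_p=L^{1-1/p}\min\{m,KL\}^{1/p}.$$

**Theorem 1.4 (Main theorem; Theorems B.1 and D.1).** *For every $p\in[1,\infty]$, the optimal $\ell_p$ error of $\varepsilon$-DP VFL pattern counting, with any number of rounds, is*
$$\Theta_v\big(\min\{m,\ U_p+V_p\}\big).$$
*It is $\Theta_v(\min\{m,\Delta+L\})$ for $p=\infty$ and $\Theta_v(\min\{m,K^{v-1/2}\Delta\})$ for $p=1$.*

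If $N\ge1$ and $\ln K\le(\varepsilon m)^{1/3}$, then $V_p=O(U_p)$. In this range, even the $\ell_{2v}$ norm of all $K^v$ errors is $O_v(\Delta)$, which is the error already needed for binary attributes. No exponent below $2v$ has this property. The theorem also supplies lower bounds whose exponents grow with the number of servers, as asked for in [5].

**One round versus two.** The algorithm of [5] uses one round. We find the optimal maximum error in that model too.

**Theorem 1.5 (Theorems C.1 and D.2).** *The optimal $\ell_\infty$ error of one-round $\varepsilon$-DP VFL algorithms is*
$$\Theta_v\Big(\min\Big\{m,\ \Delta\sqrt{\ln(2+\min\{K,N\})}+L\Big\}\Big).$$
*If $N\ge1$, their $\ell_p$ error is $\Omega_v(\min\{K^{v-1},\sqrt N\}^{1/p}\Delta)$.*

For example, take $v=2$, $\varepsilon=1/2$ and $K=m$. A second round lowers the maximum error from $\Theta(\sqrt{m\log m})$ to $\Theta(\sqrt m)$, and the $\ell_2$ error from $\Omega(m^{3/4})$ to $\Theta(m^{2/3})$.

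Unlike the algorithm of [5], ours are not locally private. We do not optimize the factors that depend only on $v$, or the logarithm in the per-pattern bound.

### 1.3 Our Techniques

**Pattern counting.** We start from the standard two-party protocol for an inner product (see [10, 14]). One party publishes randomized responses, and the other correlates them with its exact data and adds noise. For a single count, this already saves a factor $1/\varepsilon$ over [5].

To handle the whole table, we assign each pattern to the server whose value in it is rarest. That server sums about $n_\rho$ terms, so the noise has size about $\sqrt{n_\rho}/\varepsilon^{v-1}$. The alphabet then drops out of the $\ell_{2v}$ error, because
$$\sum_\rho n_\rho^{v}\le\sum_\rho\prod_j n^{(j)}_{\rho^{(j)}}=m^v.$$
A server cannot afford to release all of its sums, since one user affects up to $K^{v-1}$ of them. However, few counts can exceed the noise level, and private selection [8] of that many entries fits within the budget. The other norms follow by interpolation.

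**Lower bounds.** For independent inputs, the posterior given the transcript is a product over the servers, and each message changes one factor. A function that is concave in each factor therefore cannot increase in expectation, a principle familiar from interactive source coding [13]. Our main step is to construct a suitable function from the inverse covariance matrices of the factors. It bounds the information that the transcript carries about all $v$-way interactions together, with no dependence on the number of rounds.

## A Preliminaries

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $v$. We write $\preceq$ for the positive semidefinite order, $\mathbf e_a$ for a standard basis vector, and $y_+=\max\{y,0\}$. We set $\operatorname{sgn}(0)=1$.

The distribution $\mathrm{Lap}(b)$ has density $e^{-|y|/b}/(2b)$. Adding it independently to the coordinates of a function with $\ell_1$ sensitivity $c$ is $(c/b)$-DP, and privacy parameters add under adaptive composition [6].

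We use the one-shot selection mechanism of [8]. Given $Y\in\mathbb R^D$ and an integer $0\le s\le D$, draw $\eta,\eta'\in\mathbb R^D$ with independent $\mathrm{Lap}(b)$ entries. Let $\mathcal S$ index the $s$ largest entries of $Y+\eta$. The vector $\mathrm{Top}_{s,b}(Y)$ equals $Y+\eta'$ on $\mathcal S$ and zero elsewhere.

**Lemma A.1.** *(a) If $\|Y-Y'\|_\infty\le\Gamma$, the laws of $\mathrm{Top}_{s,b}(Y)$ and $\mathrm{Top}_{s,b}(Y')$ agree within a factor $e^{3s\Gamma/b}$.*

*(b) Suppose $y\ge0$ and all entries of $y$ other than the $s$ largest are at most $t$. Then, for $1\le q\le\infty$,*
$$\|\mathrm{Top}_{s,b}(Y)-y\|_q\le tD^{1/q}+2\|Y-y+\eta\|_q+\|Y-y+\eta'\|_q.$$

*Proof.* (a) If $\eta$ selects $\mathcal S$ on $Y$, then $\eta+2\Gamma\mathbf 1_{\mathcal S}$ selects $\mathcal S$ on $Y'$; ties have probability zero. This translation changes the density by a factor of at most $e^{2s\Gamma/b}$. The $s$ released values cost another factor $e^{s\Gamma/b}$.

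(b) The last term covers the coordinates in $\mathcal S$. Outside $\mathcal S$, the error is $y_i$. Let $\mathcal S^*$ index the $s$ largest entries of $y$, so that $y_i\le t$ outside $\mathcal S^*$. Match $\mathcal S^*\setminus\mathcal S$ bijectively with $\mathcal S\setminus\mathcal S^*$, and put $u=Y-y+\eta$. A matched pair $i,i'$ has $y_i+u_i\le y_{i'}+u_{i'}$, hence $y_i\le t+|u_i|+|u_{i'}|$. The triangle inequality completes the proof. □

For $c>0$, let $\Pi_c(g)=(g-t\mathbf 1)_+$, where $t\ge0$ is the least number for which the entries of this vector sum to at most $c$.

**Lemma A.2.** *If $y\ge0$ and $\|y\|_1\le c$, then $\|\Pi_c(g)-y\|_q\le2\|g-y\|_q$ for all $1<q\le\infty$.*

*Proof.* For finite $q$, the vector $\Pi_c(g)$ minimizes $\|z-g\|_q^q+qt^{q-1}\|z\|_1$ over $z\ge0$, as one checks in each coordinate. Either $t=0$ or $\|\Pi_c(g)\|_1=c\ge\|y\|_1$. In both cases $\|\Pi_c(g)-g\|_q\le\|y-g\|_q$. Apply the triangle inequality, and take a limit for $q=\infty$. □

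**Theorem A.3 (Rosenthal's inequality, with the constants of [15]).** *There is an absolute constant $C$ such that, for independent centered random variables $\xi_i$ and $r\ge2$,*
$$\Big(\mathbf E\Big|\sum_i\xi_i\Big|^r\Big)^{1/r}\le C\sqrt r\Big(\sum_i\mathbf E\xi_i^2\Big)^{1/2}+Cr\Big(\sum_i\mathbf E|\xi_i|^r\Big)^{1/r}.$$

## B Pattern Counting

This section presents the two-round algorithm. Set
$$T=\frac6\varepsilon\ln(1000vK),\qquad \beta=\frac7\varepsilon,\qquad \Gamma=\beta^{v-1}.$$

---

**Algorithm 1: Pattern Counting at the Rarest Value**

**Input:** A vector $x^{(j)}$ at each server $j$, and the privacy parameter $\varepsilon$.
**Output:** An estimate $\hat h_\rho$ for every pattern $\rho$.

**Round 1, at each server $j$:**

1. Publish $\tilde n^{(j)}_a=n^{(j)}_a+\mathrm{Lap}(6/\varepsilon)$ for every value $a$. Let $H_j=\{a:\tilde n^{(j)}_a\ge2T\}$.
2. For every $a\in H_j$ and $i\in[m]$, publish an independent $z^{(j)}_a[i]\in\{-\beta,\beta\}$ with mean $\mathbb 1[x^{(j)}[i]=a]$.

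Assign each $\rho\in H:=\prod_jH_j$ to the least $j$ that minimizes $\tilde n^{(j)}_{\rho^{(j)}}$. The *block* $R_{j,a}$ consists of the patterns assigned to $j$ that have $\rho^{(j)}=a$.

**Round 2, at each server $j$, for each nonempty block $R=R_{j,a}$:**

3. Put $\tilde n=\tilde n^{(j)}_a$, $\sigma=\Gamma\sqrt{\tilde n}$ and $s=\min\{|R|,\lfloor\sqrt{\tilde n}/\Gamma\rfloor\}$.
4. For $\rho\in R$, compute $Y_\rho=\sum_{i:\,x^{(j)}[i]=a}\ \prod_{l\ne j}z^{(l)}_{\rho^{(l)}}[i]$.
5. Publish the nonzero entries of $g_R=\mathrm{Top}_{s,3\sigma}(Y)$.

**At the coordinator:** Output $\hat h_R=\Pi_{2\tilde n}(g_R)$ on each block, and zero outside $H$.

---

**Theorem B.1 (Pattern counting).** *Algorithm 1 is $\varepsilon$-DP in VFL. On every input, the following statements hold together with probability at least $0.99$.*

1. *For all $\rho$, $|\hat h_\rho-h_\rho|\lesssim\sqrt{n_\rho}\ln(em/n_\rho)/\varepsilon^{v-1}+L$.*
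2. *For all $p\in[1,\infty]$, $\|\hat h-h\|_p\lesssim\min\{m,U_p+V_p\}$.*
3. *Each server sends $O_v(Km)$ numbers.*

*Proof.* **Privacy.** Change one entry of server $j$. The messages of the other servers depend on this entry only through the transcript, so it suffices to compose the three releases of server $j$.

Step 1 has sensitivity 2 and costs $\varepsilon/3$. In Step 2, at most two variables change their law, and the likelihood ratio is at most $(\beta+1)/(\beta-1)\le e^{\varepsilon/3}$. Now fix the first round. The change affects $Y$ in at most two blocks, by at most $\Gamma$ per coordinate. By Lemma A.1(a), each of these blocks costs
$$s\Gamma/\sigma=s/\sqrt{\tilde n}\le1/\Gamma\le\varepsilon/7.$$
The total is at most $2\varepsilon/3+2\varepsilon/7<\varepsilon$.

**Block sizes and communication.** With probability at least $0.999$, all $vK$ noises in Step 1 have magnitude at most $T$. Fix such an outcome for the rest of the proof. For $a\in H_j$, the numbers $n_a^{(j)}$ and $\tilde n_a^{(j)}$ are within a factor 2 of each other, so $\sum_{a\in H_j}\tilde n^{(j)}_a\le2m$.

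In a block with parameter $\tilde n$, each of the other $v-1$ coordinates has a value whose noisy count is at least $\tilde n$. Hence
$$|R|\le(2m/\tilde n)^{v-1},\qquad\sum_{\text{blocks}}\tilde n\le2vm.\tag{1}$$
Since $s\le\tilde n$, the second round sends $O_v(m)$ numbers. The first sends $O(Km)$ per server. This proves statement 3.

**Error in one block.** Each $Y_\rho$ has mean $h_\rho$ and is a sum of at most $2\tilde n$ independent terms in $[-\Gamma,\Gamma]$. Let $u=Y-h_R+\eta$ and $u'=Y-h_R+\eta'$, where $\eta,\eta'$ are the noises of Step 5. Hoeffding's inequality and the Laplace tail give, for $t\ge0$,
$$\Pr[|u_\rho|>t\sigma]\le2e^{-t^2/16}+e^{-t/6}\le4e^{-t/6}.\tag{2}$$
The same bound holds for $u'_\rho$.

We have $\|h_R\|_1\le2\tilde n$. If $s<|R|$, every entry of $h_R$ other than the $s$ largest is therefore at most $2\tilde n/(s+1)\le2\sigma$. Lemmas A.1(b) and A.2 yield
$$\|\hat h_R-h_R\|_q\le4\sigma|R|^{1/q}+4\|u\|_q+2\|u'\|_q\qquad(1<q\le\infty).\tag{3}$$

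**Error of each pattern.** In each block, apply (2) with $t=6v\ln(2m/\tilde n)+6\ln(8000v)$. By (1), the probability that some entry of $u$ or $u'$ exceeds $t\sigma$ in magnitude is at most $\tilde n/(2000vm)$. These probabilities sum to at most $0.001$ over the blocks.

For $\rho\in R$, the numbers $\tilde n$ and $n_\rho$ are within a factor 2 of each other. Thus (3) with $q=\infty$ gives statement 1 on $H$. For $\rho\notin H$, the error is $h_\rho\le3T\lesssim L$.

**Error in $\ell_p$.** Let $w$ be the restriction of $\hat h-h$ to $H$. By (1), (2) and (3),
$$\mathbf E\|w\|_{2v}^{2v}\lesssim\sum_{\text{blocks}}|R|\sigma^{2v}\le\Gamma^{2v}(2m)^{v-1}\sum_{\text{blocks}}\tilde n\lesssim\Delta^{2v}.$$
By Markov's inequality, $\|w\|_{2v}\lesssim\Delta$ with probability at least $0.999$. On this event, $\|w\|_p\lesssim U_p$ for every $p\ge2v$.

For $p<2v$, we use two estimates. As $w$ has at most $K^v$ coordinates, Hölder's inequality gives $\|w\|_p\lesssim K^{v/p-1/2}\Delta$. Also, the projections and (1) ensure $\|\hat h\|_1\le4vm$, so $\|w\|_1\lesssim m$. Interpolating between $\ell_1$ and $\ell_{2v}$ with $\lambda=(2v/p-1)/(2v-1)$ gives
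$$\|w\|_p\le\|w\|_1^{\lambda}\|w\|_{2v}^{1-\lambda}\lesssim N^{\lambda/2}\Delta=\big(N^{1/(2v-1)}\big)^{v/p-1/2}\Delta.$$
The smaller of the two estimates is $O_v(U_p)$.

Outside $H$, each count is at most $3T$. These counts sum to at most $\min\{m,3vKT\}$, since every value outside $H_j$ has at most $3T$ users. Their $\ell_p$ norm is therefore $O_v(V_p)$. Finally, $\|\hat h-h\|_p\le(4v+1)m$. This proves statement 2. □

## C Pattern Counting in One Round

Without interaction, we multiply noisy sums over matched batches of users. This idea is used for two servers and random data in [4, 16]. To handle worst-case inputs and $v$ servers, we add correlated random signs, in the spirit of join-size sketches [1].

---

**Algorithm 2: Pattern Counting via Signed Batches**

If $N<1$, output zero. Otherwise, split the users into at most $2m\varepsilon^2$ batches of size at most $\lceil\varepsilon^{-2}\rceil$. Independently for each user $i$, draw public signs $\zeta_i^{(1)},\dots,\zeta_i^{(v)}$, uniformly subject to having product 1.

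**At each server $j$:** Publish $\tilde n_a^{(j)}$ as in Algorithm 1. For every batch $I$ and value $a$, publish
$$W^{(j)}_{I,a}=\sum_{i\in I}\zeta_i^{(j)}\mathbb 1[x^{(j)}[i]=a]+\mathrm{Lap}(3/\varepsilon).$$

**At the coordinator:** Retain $\rho$ if $\tilde n^{(j)}_{\rho^{(j)}}\ge T+\Delta$ for all $j$. For a retained pattern, output $\sum_I\prod_jW^{(j)}_{I,\rho^{(j)}}$, clipped to $[0,m]$. Output zero for the others.

---

**Theorem C.1 (One-round pattern counting).** *Algorithm 2 is $\varepsilon$-DP in VFL and has $\ell_\infty$ error $O_v(\min\{m,\Delta\sqrt{\ln(2+\min\{K,N\})}+L\})$.*

*Proof.* **Privacy.** For every choice of signs, both releases have $\ell_1$ sensitivity 2. They cost $\varepsilon/3$ and $2\varepsilon/3$.

**Accuracy.** The error never exceeds $m$, which settles the case $N<1$. Let $N\ge1$, so that $m\varepsilon^2\ge N\ge1$. As before, fix marginal noises of magnitude at most $T$. A discarded pattern has count at most $2T+\Delta$. Every value in a retained pattern has at least $\Delta$ users, so at most $\min\{K,\sqrt N\}^v$ patterns are retained.

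The expectation of $\prod_j\zeta^{(j)}_{i_j}$ is 1 if $i_1=\dots=i_v$, and 0 otherwise. Hence the unclipped estimate is unbiased. For $r\ge2$, Khintchine's inequality and the Laplace moments give $(\mathbf E|W^{(j)}_{I,a}|^r)^{1/r}=O(r/\varepsilon)$. By Hölder's inequality, the corresponding norm of a centered product of $v$ such variables is $O_v((r/\varepsilon)^v)$.

Take $r=4+\ln\min\{K,N\}$. The batches are independent, so Theorem A.3 gives, for retained $\rho$,
$$(\mathbf E|\hat h_\rho-h_\rho|^r)^{1/r}\lesssim\varepsilon^{-v}\Big(\sqrt{rm\varepsilon^2}+r^{v+1}(m\varepsilon^2)^{1/4}\Big)\lesssim\sqrt r\,\Delta.$$
The last step uses $r\le4+\ln(m\varepsilon^2)$. At most $e^{vr}$ patterns are retained, so Markov's inequality and a union bound finish the proof. □

## D Lower Bounds

**Theorem D.1 (Any number of rounds).** *If an $\varepsilon$-DP VFL algorithm has $\ell_p$ error $\alpha$, then $\alpha\gtrsim\min\{m,U_p+V_p\}$.*

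**Theorem D.2 (One round).** *If, in addition, the algorithm has one round and $N\ge1$, then*
$$\alpha\gtrsim\min\{K^{v-1},\sqrt N\}^{1/p}\Delta\qquad\text{and}\qquad\alpha\gtrsim\Delta\sqrt{\ln(2+\min\{K,N\})}.$$

### D.1 Hard Inputs

Choose integers $1\le k_j\le K/2$ and put $d=\prod_jk_j$. Identify $2k_j$ values of server $j$ with $\Omega_j=[k_j]\times\{\pm1\}$, and let $\phi(a,b)=b\,\mathbf e_a\in\mathbb R^{k_j}$. For records $X_i\in\prod_j\Omega_j$, define
$$\psi(X_i)=\bigotimes_j\phi(X_i^{(j)})\in\mathbb R^d,\qquad S=\sum_{i=1}^m\psi(X_i).$$
Each coordinate of $S$ is a signed sum of $2^v$ counts, and different coordinates use different counts. Form $\hat S$ from $\hat h$ in the same way. Then
$$\|\hat S-S\|_1\le2^vd^{1-1/p}\|\hat h-h\|_p,\qquad\|\hat S-S\|_\infty\le2^v\|\hat h-h\|_p.\tag{4}$$

For $\theta\in[-1,1]^d$, let $Q_\theta$ be the law of a record with density $1+\langle\theta,\psi\rangle$ relative to the uniform law $Q_0$. For independent records from $Q_\theta$, we have $\mathbf ES=m\theta/d$, and each coordinate of $S$ has variance at most $m/d$.

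The following properties are standard in the two-party setting [14].

**Lemma D.3.** *Run an $\varepsilon$-DP VFL algorithm on independent uniform records.*

*(a) Given any prefix of the transcript, the inputs of the servers have a product law $\nu_1\otimes\dots\otimes\nu_v$. A message of server $j$ changes only $\nu_j$, and preserves it in conditional expectation.*

*(b) Given $\tau$ and any set of other entries of server $j$, every coordinate of the mean of $\phi(X_i^{(j)})$ has magnitude at most $\varepsilon/k_j$. The squared norm of this mean is thus at most $\kappa_j:=\varepsilon^2/k_j$. If $k_j=1$, the mean has magnitude at most $1/4$.*

*Proof.* By Bayes' rule, a message multiplies the posterior by a function of the speaker's input. Together with the tower property, this gives (a).

For (b), first condition on all the other entries. By privacy, the conditional law $\pi$ of $X_i^{(j)}$ almost surely satisfies $\max\pi\le e^\varepsilon\min\pi$. Hence
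$$|\pi(a,1)-\pi(a,-1)|\le\frac{e^\varepsilon-1}{2k_j}\le\frac{\varepsilon}{k_j}.$$
If $k_j=1$, this difference is at most $\tanh(\varepsilon/2)\le1/4$. Averaging gives the claim for smaller sets of entries. □

### D.2 The Information in a Transcript

**Lemma D.4.** *On independent uniform records, every $\varepsilon$-DP VFL algorithm satisfies*
$$\mathbf E\big\|\mathbf E[S\mid\tau]\big\|_2^2\le4m\sum_{j=1}^v\prod_{l\ne j}(2\kappa_l).$$

*Proof.* **Matrices for one server.** Let $\nu$ be any law on $\Omega_j^m$. Write $\phi_i=\phi(X_i^{(j)})$ and $\mu_i=\mathbf E_\nu\phi_i$. Define $m\times m$ matrices by
$$A_{ii'}=\mathbf E_\nu\langle\phi_i,\phi_{i'}\rangle,\qquad G_{ii'}=\langle\mu_i,\mu_{i'}\rangle,\qquad\Sigma=A-G,$$
$$B=4(I+\Sigma)^{-1},\qquad P=A-3I+B.$$
We have $A_{ii}=1$ and $z^\top\Sigma z=\mathbf E_\nu\|\sum_iz_i(\phi_i-\mu_i)\|_2^2\ge0$. We need three facts.

(i) *We have $0\preceq G\preceq P$ and $0\preceq B\preceq4I$, and $P=0$ when $\nu$ is uniform.* This follows from $\Sigma\succeq0$ and the identity
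$$P=G+(\Sigma-I)^2(I+\Sigma)^{-1}.$$
For uniform $\nu$, we have $G=0$ and $\Sigma=I$.

(ii) *The matrix $P-B$ is affine in $\nu$, and $P$ is convex in $\nu$ for the order $\preceq$.* The matrix $A$ is affine and $z^\top Gz=\|\sum_iz_i\mu_i\|_2^2$ is convex, so $z^\top\Sigma z$ is concave. Consequently
$$y^\top(I+\Sigma)^{-1}y=\sup_z\big(2\langle y,z\rangle-\|z\|_2^2-z^\top\Sigma z\big)\tag{5}$$
is a supremum of convex functions of $\nu$. Thus $B$ is convex, and so is $P$.

(iii) *For the final posterior of server $j$, we have $P_{ii}\le2\kappa_j$.* Condition on all entries other than $i$. The law of total variance and Lemma D.3(b) give $z^\top\Sigma z\ge(1-\kappa_j)z_i^2$. By (5), $B_{ii}\le4/(2-\kappa_j)$. Therefore $P_{ii}\le2\kappa_j/(2-\kappa_j)\le2\kappa_j$.

**The potential.** Consider the multilinear form
$$[C_1,\dots,C_v]=\sum_{i,i'}\prod_j(C_j)_{ii'}.$$
By the Schur product theorem, it is nonnegative on positive semidefinite arguments. It is therefore monotone in each argument when the others are positive semidefinite. Let $G_j,B_j,P_j$ be the matrices of $\nu_j$, and set
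$$\Phi(\nu_1,\dots,\nu_v)=[P_1,\dots,P_v]-\sum_{j=1}^v[P_1,\dots,P_{j-1},B_j,P_{j+1},\dots,P_v].$$

We claim that $\Phi$ is concave in each argument. By symmetry, consider $\nu_1$ and write
$$\Phi=[P_1-B_1,P_2,\dots,P_v]-\sum_{j\ge2}[P_1,\dots,P_{j-1},B_j,P_{j+1},\dots,P_v].$$
The first term is affine in $\nu_1$ by (ii). Each subtracted term is a monotone linear function of $P_1$ by (i), and hence is convex in $\nu_1$ by (ii). This proves the claim.

At the start, every $P_j$ is zero, so $\Phi=0$ because $v\ge2$. By Lemma D.3(a) and Jensen's inequality, no message increases $\mathbf E\Phi$. The function $\Phi$ is bounded and the algorithm stops almost surely. By dominated convergence, $\mathbf E\Phi\le0$ at the end.

**Conclusion.** The final posterior is a product, so $\|\mathbf E[S\mid\tau]\|_2^2=[G_1,\dots,G_v]$. Using (i), then $\mathbf E\Phi\le0$, and then $B_j\preceq4I$, we obtain
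$$\mathbf E[G_1,\dots,G_v]\le\mathbf E[P_1,\dots,P_v]\le4\sum_j\mathbf E\sum_{i=1}^m\prod_{l\ne j}(P_l)_{ii}.$$
Now apply (iii). □

### D.3 From Information to Error

A *restriction* of an algorithm fixes the records of some users, possibly none. For a restriction, $S$ denotes the sum over the remaining users. Restrictions preserve privacy and the number of rounds.

The next proof combines a shift of the base distribution, as in [9], with the integration by parts used in fingerprinting arguments [7].

**Lemma D.5.** *Suppose an algorithm has $\ell_p$ error $\alpha$, and all its restrictions satisfy $\mathbf E\|\mathbf E[S\mid\tau]\|_2^2\le J$ on uniform records. Put $Z=\frac m{36}\min\{1,\sqrt{d/J}\}$. Then*
$$2^vd^{1-1/p}\alpha\ge Z-\sqrt{md}.$$

*Proof.* Let $\gamma=\frac14\min\{1,\sqrt{d/J}\}$ and $f=\operatorname{sgn}(\hat S)\in\{\pm1\}^d$. Let $F(\theta)$ be the mean of $f$ under independent records from $Q_\theta$. It is a polynomial in $\theta$.

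Fix $\theta\in[-\gamma,\gamma]^d$. For small $u$, we have $Q_{\theta+u}=\frac12Q_{2\theta}+\frac12Q_{2u}$. We can thus choose a uniformly random set $I\subseteq[m]$, draw the records outside $I$ from $Q_{2\theta}$, and draw those inside $I$ from $Q_{2u}$. Differentiating the density $\prod_{i\in I}(1+2\langle u,\psi(X_i)\rangle)$ at $u=0$ gives
$$\partial_aF_a(\theta)=2\,\mathbf E\Big[f_a\sum_{i\in I}\psi(X_i)_a\Big],$$
where the records in $I$ are now uniform. Conditioning on $I$ and the other records gives a restriction. As $f$ is a function of $\tau$, Cauchy–Schwarz shows that
$$\sum_aw_a\,\partial_aF_a(\theta)\le2\|w\|_2\sqrt J\qquad\text{for every }w\in\mathbb R^d.$$

Now draw $\theta$ uniformly from $[-\gamma,\gamma]^d$. Integration by parts yields
$$\mathbf E\langle\theta,f\rangle=\mathbf E\sum_a\frac{\gamma^2-\theta_a^2}{2}\,\partial_aF_a(\theta)\le\gamma^2\sqrt{dJ}\le\frac{\gamma d}4.$$
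Let $W=\frac12(\|\theta\|_1-\langle\theta,f\rangle)$, which is the sum of $|\theta_a|$ over the coordinates where $f$ has the wrong sign. Since $\mathbf E\|\theta\|_1=\gamma d/2$, we get $\mathbf EW\ge\gamma d/8$. On the other hand,
$$\frac mdW\le\min\big\{m\gamma,\ \|\hat S-m\theta/d\|_1\big\},\qquad\mathbf E\|S-m\theta/d\|_1\le\sqrt{md}.$$
By (4) and the accuracy of the algorithm, $m\gamma/8\le2^vd^{1-1/p}\alpha+\sqrt{md}+m\gamma/100$. The lemma follows because $Z=m\gamma/9$. □

To absorb $\sqrt{md}$ when $d$ is small, we use the known $\Omega(\sqrt m)$ bound [10, 14]. We include a short proof for our range of parameters.

**Lemma D.6.** *If an $\varepsilon$-DP VFL algorithm has $\ell_p$ error $\alpha$, then $\alpha\ge\sqrt m/400$.*

*Proof.* Give all but two servers the all-zero input. Give these two uniform binary inputs, written as $X,Y\in\{\pm1\}^m$. Four estimated counts give an estimate $\hat S$ of $S=\sum_iX_iY_i$ that is within $4\alpha$ with probability at least $0.99$. Define
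$$\tilde X_i=X_i-\mathbf E[X_i\mid\tau,X_{<i}],\qquad\tilde Y_i=Y_i-\mathbf E[Y_i\mid\tau,Y_{>i}],\qquad\tilde S=\sum_i\tilde X_i\tilde Y_i.$$
Given $\tau$, the vectors $X$ and $Y$ are independent. Moreover, $\tilde X_i$ is orthogonal to all functions of $X_{<i}$, and $\tilde Y_i$ to all functions of $Y_{>i}$. Hence $\mathbf E[\tilde S\mid\tau]=0$ and, by Lemma D.3(b),
$$\mathbf E[\tilde SS\mid\tau]=\mathbf E[\tilde S^2\mid\tau]=\sum_i\mathbf E[\tilde X_i^2\mid\tau]\,\mathbf E[\tilde Y_i^2\mid\tau]\ge(15/16)^2m.$$
Since $\mathbf ES^2=m$, it follows that $\mathbf E(S-\tilde S)^2\le m/8$. Therefore
$$\mathbf E[S\operatorname{sgn}\hat S]=\mathbf E[(S-\tilde S)\operatorname{sgn}\hat S]\le\sqrt{m/8}.$$
Accuracy and Cauchy–Schwarz give $\mathbf E[S\operatorname{sgn}\hat S]\ge\mathbf E|S|-8\alpha-0.2\sqrt m$. Hölder's inequality and $\mathbf ES^4\le3m^2$ give $\mathbf E|S|\ge\sqrt{m/3}$. Together, these imply $8\alpha\ge0.02\sqrt m$. □

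Combining the two lemmas, we obtain the following for $\varepsilon$-DP algorithms:
$$\text{if }d=1\text{ or }Z\gtrsim d^{3/4}\sqrt m,\quad\text{then}\quad\alpha\gtrsim d^{1/p-1}Z.\tag{6}$$
Indeed, $\sqrt{md}\le Z/2$ once $d$ exceeds a constant depending on $v$. For smaller $d$, Lemma D.6 gives $\sqrt{md}\lesssim\alpha$.

### D.4 Algorithms with Any Number of Rounds

*Proof of Theorem D.1.* **The term $U_p$.** Take every $k_j=k$, so that $d=k^v$. By Lemma D.4, we may use $J=2^{v+1}vN/k^{v-1}$. Then
$$Z\asymp\min\{m,\ k^{v-1/2}\Delta\}.$$
With $k=1$, (6) gives $\alpha\gtrsim\min\{m,\Delta\}$. This proves the theorem when $N<1$, so assume $N\ge1$ from now on. It also gives $\alpha\gtrsim U_p$ for $p\ge2v$.

For $p<2v$, take $k=\lfloor\min\{K/2,N^{1/(2v-1)}\}\rfloor\ge K_*/4$. Then $Z\asymp k^{v-1/2}\Delta\ge d^{3/4}\sqrt m$, and (6) gives $\alpha\gtrsim k^{v/p-1/2}\Delta\gtrsim U_p$.

**The term $V_p$ for moderate $K$.** Note that $\varepsilon m\ge N\ge1$. Suppose $\ln K\le12(\varepsilon m)^{1/3}$. Then
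$$L/m\le12(\varepsilon m)^{-2/3}\le12N^{-v/(2v-1)},$$
which gives $V_\infty\le12\Delta$ and $V_{2v}\le12\Delta$. Also,
$$V_1=\min\{m,KL\}\le\min\{m,K^{v-1/2}\Delta\}=U_1.$$
As functions of $1/p$, both $\ln V_p$ and $\ln U_p$ are affine on $[0,1/(2v)]$ and on $[1/(2v),1]$. Hence $V_p\le12U_p$ for every $p$, which settles this case.

**The term $V_p$ for large $K$.** Otherwise $\ln K>\max\{12,4\ln(\varepsilon m)\}$, and we use a packing argument in the style of [11]. Put $u=\min\{m,\lfloor L/4\rfloor\}$ and $r=\lfloor m/u\rfloor$. Then $u\ge\min\{m,L/5\}$ and $r\le\varepsilon m\le K^{1/4}$.

Form $r$ disjoint groups of $u$ users, and $r$ disjoint sets of at least $K^{3/4}/2$ nonzero values each. At server 1, give all users of group $g$ one value $a_g$, drawn uniformly and independently from the $g$-th set. All other entries, at all servers, are zero. Guess $a_g$ by maximizing $\hat h_{(a,0,\dots,0)}$ over the $g$-th set.

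Setting the values of group $g$ to zero changes $u$ entries and makes the guess independent of $a_g$. By privacy applied $u$ times, the guess is correct with probability at most $2e^{\varepsilon u}K^{-3/4}\le2K^{-1/2}\le1/4$. By Markov's inequality, more than $r/2$ guesses are wrong with probability at least $1/2$. Each wrong guess forces an error of at least $u/2$ on a pattern from its own set. Hence
$$\alpha\ge(r/2)^{1/p}\,u/2\ge m^{1/p}u^{1-1/p}/8\gtrsim\min\{m,V_p\}.\qquad\square$$

### D.5 Algorithms with One Round

*Proof of Theorem D.2.* As in [16], we reveal one server's raw input. Let $\tau'$ consist of the public coins and the messages of servers $2,\dots,v$. The transcript $\tau$ is a randomized function of $(X^{(1)},\tau')$. On uniform records, $X^{(1)}$ is independent of $(\tau',X^{(2)},\dots,X^{(v)})$, and Lemma D.3 applies to $\tau'$. Take $k_1=1$ and write $y_i=\phi(X_i^{(1)})\in\{\pm1\}$.

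**The first bound.** For $l\ge2$, take $k_l=k=\lfloor\min\{K/2,N^{1/(2v-2)}\}\rfloor$. Then $d=k^{v-1}\le\sqrt N$ and $d\asymp\min\{K^{v-1},\sqrt N\}$. Let $\mu_i^{(l)}=\mathbf E[\phi(X_i^{(l)})\mid\tau']$. Jensen's inequality and the independence of the signs $y_i$ give
$$\mathbf E\|\mathbf E[S\mid\tau]\|_2^2\le\mathbf E\Big\|\sum_iy_i\bigotimes_{l\ge2}\mu_i^{(l)}\Big\|_2^2=\sum_i\mathbf E\prod_{l\ge2}\|\mu_i^{(l)}\|_2^2\le\frac Nd.$$
The same holds for restrictions. With $J=N/d$, we have $Z=d\Delta/36$, and (6) gives $\alpha\gtrsim d^{1/p}\Delta$.

**The second bound.** By Theorem D.1, we may assume that $\min\{K,N\}$ exceeds a large constant. Take $k_2=d=\lfloor\min\{K/2,N^{1/3}\}\rfloor$ and all other $k_l=1$. Put $\gamma=d\sqrt{(\ln d)/(2N)}\le1$. For $a\in[d]$, let $\Pr_a$ refer to independent records from $Q_{\gamma\mathbf e_a}$, and let $\Pr_0$ refer to uniform records.

Fix $a$ and write $\psi(X_i)_a=y_iu_i$, where $u_i$ depends only on servers $2,\dots,v$. The likelihood ratio of $(y,\tau')$ under $\Pr_a$ relative to $\Pr_0$ is
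$$\lambda_a(y,\tau')=\mathbf E_0\Big[\prod_i(1+\gamma y_iu_i)\ \Big|\ y,\tau'\Big].$$
Let $u'$ be a conditionally independent copy of $u$ given $\tau'$. Condition on $\tau'$ and the first $i-1$ records of both copies. By Lemma D.3, $u_i$ and $u_i'$ are then independent, with means of magnitude at most $\varepsilon^{v-1}/d$. Averaging over $y$ and conditioning successively, we get
$$\mathbf E_0\lambda_a^2=\mathbf E_0\prod_i(1+\gamma^2u_iu_i')\le\exp(\gamma^2N/d^2)=\sqrt d.$$
By Cauchy–Schwarz, every guess $\hat a$ computed from $\tau$ therefore satisfies
$$\frac1d\sum_a\Pr\nolimits_a[\hat a=a]\le d^{-3/4}\sum_a\sqrt{\Pr\nolimits_0[\hat a=a]}\le d^{-1/4}.\tag{7}$$

Under $\Pr_a$, the mean of $S$ is $\Delta\sqrt{(\ln d)/2}\;\mathbf e_a$, and $\|S-\mathbf ES\|_2\le2\sqrt m$ with probability at least $3/4$. Suppose that
$$2^{v+1}\alpha+4\sqrt m<\Delta\sqrt{(\ln d)/2}.$$
Then, by (4), the largest coordinate of $\hat S$ identifies $a$ with probability at least $0.74$. This contradicts (7) for large $d$. Since $\sqrt m\le\Delta$, we conclude that $\alpha\gtrsim\Delta\sqrt{\ln d}\gtrsim\Delta\sqrt{\ln(2+\min\{K,N\})}$. □

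## E Other Related Work

Private estimates of joint counts are used for vertical clustering [5, 12] and for vertical data synthesis [17]. Amorino and Gloter [2] study the more restrictive model in which every attribute of every user is privatized separately. The effective sample size there is $m\varepsilon^{2v}$, which matches the power of $\varepsilon$ in [5].

The closest minimax results under server-level privacy concern two servers and numerical data. Chakraborty, Auddy and Cai [4] determine the rates for a single correlation, with and without interaction. Zare Moayedi, Yassaee, Halvachi and Najafi [16] treat covariance matrices in one round, up to logarithmic factors. Auddy, Cai and Chakraborty [3] show that interaction improves the dependence on the dimension in linear regression. Their interactive lower bound covers protocols with two messages per fresh block of users. Without privacy, Hadar, Liu, Polyanskiy and Shayevitz [9] bound what any interactive two-party protocol reveals about one correlation in terms of its information cost. Lemma D.4 plays an analogous role here, for $v$ private servers and a whole table of counts.
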